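# ONE COMPLEX COORDINATE EXPLAINS ENERGY GROWTH IN PRIMAL-DUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that prices its budget with a Lagrange multiplier oscillates around that budget. The main theorem of *Binding Budgets Destabilize Primal-Dual Learning in Random Games* gives the exact mean energy that two competing learners add to their linearized oscillations when their phases are independent. Its proof solves a matrix equation for the energy and then takes a trace against a four-dimensional covariance. We prove the theorem, with its exact constant and full step-size range, using one complex number per player and no matrices. In this coordinate a learning step is a rotation followed by a kick from the opponent. The rotation preserves the energy, and an independent centered kick adds its variance. The same argument gives each player's gain separately, for couplings of either sign.

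## 1 INTRODUCTION

A bidder with a spending limit can enforce the limit by charging itself a price for each unit spent. Primal-dual learning adjusts that price along with the strategy (Arrow et al., 1958). The price responds to accumulated overspending, so price and strategy chase each other. When two such bidders meet, each disturbs the other's oscillation.

Anonymous (2026), called the source below, quantifies this disturbance for two actions. We take its main theorem to be its Proposition 2, the result announced in its abstract: competitive coupling injects energy on average. That result rests on a conservation law (its Proposition 1) and has a companion for the simultaneous update (its Proposition 3). We ask two questions. (1) Can the conservation law and the exact gain come from a single calculation? (2) Which hypotheses does the gain need?

This note makes three contributions. (1) **A simpler proof:** A one-line identity, $z^+=rz+\gamma k$ with $|r|=1$, yields both conservation and gain. The proof uses no result from the source or elsewhere. (2) **Fewer hypotheses:** Each player gains energy on average whatever the sign of the coupling, and the identity holds for any number of actions. (3) **The companion result:** For completeness we also shorten the proof of the source's Proposition 3, by applying a known convexity argument.

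## 2 RELATED WORK

One line of work treats a primal-dual pair as an oscillator (Platt & Barr, 1988; Stooke et al., 2020). Baelde (2026) studies a single periodically modulated learner by first-order averaging of a complex envelope. The energy formula for two coupled learners is due to Anonymous (2026), whose proof is the only earlier one we know.

A second line studies energy in discretized game dynamics. Bailey et al. (2020, Lemma 7) show that alternating gradient descent-ascent conserves a perturbed quadratic energy. In one dimension this is, up to scale, the energy $Q$ below. Citing their lemma would shorten the source's proof of conservation but would leave its averaging calculation in place. Our identity replaces both. Bailey & Piliouras (2019, Theorem 5.3) show that an Euler step cannot lower a convex conserved energy, and note that strict convexity makes the increase strict. Appendix A.3 uses their argument.

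A third line supplies the two ideas behind our main proof, both classical. Mapping an invariant ellipse to a circle is the standard normal form of linear beam dynamics, associated with Courant & Snyder (1958). The growth of that invariant under random kicks is known as emittance growth (Mane & Jackson, 1989; Vos, 1998). Our contribution is to recognize the source's theorem as an instance of this mechanism, with the opponent supplying the kick, and to choose a coordinate in which it can be checked at once.

## 3 PRELIMINARIES

Each of two players has two actions, with costs $1$ and $0$. Player $j$ takes the costly action with probability $p_j=\sigma(\ell_j)$, where $\sigma(\ell)=1/(1+e^{-\ell})$. It has a budget $p_j^*\in(0,1)$ and a multiplier $\lambda_j$. The payoff advantage of the costly action is $u(p_2)$ for player 1 and $v(p_1)$ for player 2. These functions are affine, with slopes $u'$ and $v'$. The coupling is *competitive* if $u'v'<0$, and we then number the players so that $u'>0>v'$. A player whose payoff advantage is constant is *isolated*.

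Fix a step size $\eta>0$ and a step-size ratio $\tau>0$. As in the source's propositions, the multipliers are assumed to lie strictly inside their bounds, so no projection acts. The *multiplier-first update* of player 1 is

$$
\lambda_1^+=\lambda_1+\tau\eta\,(p_1-p_1^*),\qquad \ell_1^+=\ell_1+\eta\,\big(u(p_2)-\lambda_1^+\big), \tag{1}
$$

and player 2 is symmetric. The *simultaneous update* has $\lambda_1$ in place of $\lambda_1^+$ in the second equation. Both updates have the fixed point $p_j=p_j^*$, $\lambda_1=u(p_2^*)$, $\lambda_2=v(p_1^*)$. A prefix $\delta$ marks a deviation from this point, and $\Delta$ marks a change over one step.

## 4 METHODOLOGY

### 4.1 The linearized update and its energy

Put $\alpha_j=p_j^*(1-p_j^*)$, the slope of $\sigma$ at the fixed point. With the player index dropped, the linearization of (1) is

$$
\delta\lambda^+=\delta\lambda+\tau\eta\alpha\,\delta\ell,\qquad \delta\ell^+=\delta\ell-\eta\,\delta\lambda^++k. \tag{2}
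$$

The opponent enters only through the *kick* $k$:

$$
k_1=\eta u'\alpha_2\,\delta\ell_2,\qquad k_2=\eta v'\alpha_1\,\delta\ell_1. \tag{3}
$$

The source's energy of one player and its weighted energy of the pair are

$$
Q=\tau\alpha\,\delta\ell^2+\tau\eta\alpha\,\delta\ell\,\delta\lambda+\delta\lambda^2,\qquad Q_w=-v'Q_1+u'Q_2 .
$$

When $Q$ is positive definite, a player's *phase* is its polar angle in linear coordinates that make $Q$ the squared Euclidean norm. Any two such coordinate systems differ by an orthogonal map. A uniform phase therefore means the same thing in all of them, including the source's.

### 4.2 The rotation and the kick

**One coordinate per player.** The following lemma turns the energy into a squared modulus.

**Lemma 1 (Rotation plus kick).** *Let $\tau\eta^2\alpha<4$, and set*

$$
b=\sqrt{\tau\alpha\,(1-\tau\eta^2\alpha/4)},\qquad \gamma=\tfrac12\tau\eta\alpha+ib,\qquad r=1-\eta\gamma,\qquad z=\delta\lambda+\gamma\,\delta\ell .
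$$

*Then $Q=|z|^2$, $|r|=1$, and (2) reads $z^+=rz+\gamma k$.*

Since $b>0$, the map $(\delta\ell,\delta\lambda)\mapsto z$ is invertible, so $Q$ is positive definite. An isolated player has $k=0$, and its step is a rotation of $z$. That step has determinant one and keeps the state on an ellipse of constant $Q$. Its angle is $\arccos(1-\tau\eta^2\alpha/2)=\eta\sqrt{\tau\alpha}+O(\eta^3)$. This recovers the source's conservation law and frequency.

**The kick adds its variance.** Averaging $|rz+\gamma k|^2$ gives the main theorem.

**Theorem 1 (Energy injection; Proposition 2 of the source).** *Consider the update (2)–(3).*

*(a) Each $\Delta Q_j$ is a polynomial multiple of $k_j$. Thus all energy change comes from coupling terms, and none occurs at zero coupling.*

*(b) Let $\tau\eta^2\alpha_j<4$ for both players. Fix the energies $Q_1,Q_2$, not both zero, and draw the two phases independently and uniformly. If $g_1=u'>0$ and $g_2=-v'>0$, then*

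$$
\mathbb E[\Delta Q_w]=\frac{\eta^2}{2}\,\alpha_1\alpha_2\,g_1g_2\left(\frac{g_2Q_1}{1-\tau\eta^2\alpha_1/4}+\frac{g_1Q_2}{1-\tau\eta^2\alpha_2/4}\right)>0. \tag{4}
$$

*The leading term in $\eta$ is $\frac{\eta^2}{2}\alpha_1\alpha_2g_1g_2(g_2Q_1+g_1Q_2)$.*

Appendix A.1 contains the entire proof, and Table 1 shows what it replaces.

Table 1: The two proofs of Theorem 1. Equation numbers in the middle column are the source's.

| Task | Source | This note |
|---|---|---|
| Conservation and positivity | Solve $L^\top YL=Y$ and apply Sylvester's criterion, (42)–(50) | $Q=\lvert z\rvert^2$ and $\lvert r\rvert=1$ |
| Effect of coupling | Expand a $4\times4$ block quadratic form, (52)–(54) | The term $\gamma k$ |
| Phase average | Covariance from a matrix square root, (55) | $\mathbb E\sin^2\varphi=1/2$ |
| Exact constant | Block product, inverse and trace, (56)–(57) | The variance of the kick |

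**Any number of actions.** With $K$ actions, player 1 has a cost vector $c$, a budget $d$, a payoff matrix $A$ and a strategy $x=\operatorname{softmax}(\ell)$. Against the strategy $y$, its update is $\lambda^+=\lambda+\tau\eta(c^\top x-d)$ and $\ell^+=\ell+\eta(Ay-\lambda^+c)$. We write $\operatorname{Var}_x$ and $\operatorname{Cov}_x$ for moments over an action drawn from $x$.

**Corollary 1 ($K$ actions).** *Linearize at a fixed point with a fully mixed strategy $x$ and an interior multiplier, and suppose $\alpha=\operatorname{Var}_x(c)$ satisfies $0<\tau\eta^2\alpha<4$. Then Lemma 1 holds with $\xi=c^\top\delta x/\alpha$ in place of $\delta\ell$, so $Q$ is conserved against a fixed opponent. If $\delta y$ is centered, has finite variance, and is independent of $(\xi,\delta\lambda)$, then at any fixed energy $Q$,*

$$
\mathbb E[\Delta Q]=\tau\eta^2\,\mathbb E\big[\operatorname{Cov}_x(c,A\,\delta y)^2\big]\big/\operatorname{Var}_x(c).
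$$

**The simultaneous update.** For two actions, this update is the Euler step $s\mapsto s+\eta f(s)$ of a flow $\dot s=f(s)$. The following statement concerns the nonlinear map, without projection.

**Proposition 1 (No folding; Proposition 3 of the source).**

*(a) For an isolated player, and for every competitive pair, the flow conserves a strictly convex, coercive energy $H$. Each Euler step away from the fixed point strictly increases $H$, and $H\to\infty$ along every nonconstant orbit. Such orbits leave every compact set, so there is no nontrivial periodic orbit and no invariant closed curve.*

*(b) Let $u'v'>0$ and, as the source assumes, $p_1^*=p_2^*$. Then the fixed point of the flow is hyperbolic, and no conserved $C^2$ function has a nondegenerate minimum there.*

## 5 A WORKED EXAMPLE

Take $\eta=1$, $\tau=8$, $\alpha_1=\alpha_2=1/4$ and $u'=-v'=4$. Then $\gamma=1+i$ and $r=-i$, so an isolated player makes a quarter turn per step. Substituting (2) directly into $Q$ gives

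$$
\Delta Q_1=2\,\delta\ell_2^2-2\,\delta\ell_2\,\delta\lambda_1,\qquad \Delta Q_2=2\,\delta\ell_1^2+2\,\delta\ell_1\,\delta\lambda_2 .
$$

At $Q_1=Q_2=1$ we have $\mathbb E\,\delta\ell_j^2=1/2$, so each player gains $1$ on average. Hence $\mathbb E[\Delta Q_w]=8$, in agreement with (4).

The average cannot be dropped from the theorem. The state $(\delta\ell_1,\delta\lambda_1,\delta\ell_2,\delta\lambda_2)=(0,2,1,-1)$ has $\Delta Q_w=-8$.

## 6 CONCLUSION

A linearized primal-dual learner rotates and its opponent kicks it. With independent phases, its mean energy gain is the variance of the kick in the coordinate $z$. Competition serves only to make both weights in $Q_w$ positive. Like the source's theorem, this is a one-step statement about a linearization. It does not assert that the phases stay independent, and it does not prove the chaos that the source measures at eight actions.

## AI USE STATEMENT

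An AI system derived the proofs and wrote this note.

## REPRODUCIBILITY STATEMENT

No simulation or computer algebra was used. Every calculation can be checked by hand from Sections 3 to 5 and Appendix A.

## A PROOFS

Appendix A.1 proves the main theorem. Appendices A.2 and A.3 prove the two further statements, which the main theorem does not use.

### A.1 Energy under the multiplier-first update

*Proof of Lemma 1.* By the definition of $\gamma$,

$$
\gamma\bar\gamma=\tau\alpha,\qquad \gamma+\bar\gamma=\tau\eta\alpha=\eta\gamma\bar\gamma .
$$

These identities give $|z|^2=Q$ and $r\bar\gamma=-\gamma$, so $|r|=1$. They also turn the multiplier step into $\delta\lambda^+=z+\bar\gamma\,\delta\ell$. Therefore

$$
z^+=\delta\lambda^++\gamma\,(\delta\ell-\eta\,\delta\lambda^++k)=r\,(z+\bar\gamma\,\delta\ell)+\gamma\,\delta\ell+\gamma k=rz+\gamma k. \qquad\square
$$

*Proof of Theorem 1.* (a) By (2), $\Delta Q$ is a polynomial in $(\eta,\delta\ell,\delta\lambda,k)$. By Lemma 1 it vanishes at $k=0$ for all small $\eta>0$, hence for all $\eta$. So $k$ divides it.

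(b) Write $z_2=\sqrt{Q_2}\,e^{i\varphi}$ with $\varphi$ uniform. Taking imaginary parts gives $\delta\ell_2=\sqrt{Q_2}\,\sin\varphi/b_2$. Hence $k_1=\eta u'\alpha_2\,\delta\ell_2$ has mean zero and is independent of $z_1$. The cross term in $|r_1z_1+\gamma_1k_1|^2$ therefore has mean zero, and

$$
\mathbb E[\Delta Q_1]=|\gamma_1|^2\,\mathbb E[k_1^2]=\tau\alpha_1\,(\eta u'\alpha_2)^2\,\frac{Q_2}{2b_2^2}=\frac{\eta^2}{2}\,\alpha_1\alpha_2\,\frac{(u')^2\,Q_2}{1-\tau\eta^2\alpha_2/4}. \tag{5}
$$

Exchanging the players gives $\mathbb E[\Delta Q_2]$. Adding the two with weights $g_2$ and $g_1$ gives (4). Both denominators are positive and equal $1+O(\eta^2)$, which gives the sign and the leading term. $\square$

**Remark 1 (Either sign).** Equation (5) makes no use of the signs of $u'$ and $v'$. It gives each player's mean gain under coordination coupling ($u'v'>0$) as well.

**Remark 2 (Rational rotation angles).** The source motivates uniform phases by equidistribution at irrational angles. The proof above needs only $\mathbb Ez=\mathbb Ez^2=0$, because $2(\operatorname{Im}z)^2=Q-\operatorname{Re}(z^2)$. Any law on the ellipse that is invariant under the isolated step has $\mathbb Ez=r\,\mathbb Ez$ and $\mathbb Ez^2=r^2\,\mathbb Ez^2$. Since $r$ is not real, both moments vanish. So (4) holds for any product of such laws, including uniform laws on periodic orbits.

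### A.2 Any number of actions

*Proof of Corollary 1.* Differentiating the softmax gives $c^\top\delta x=\operatorname{Cov}_x(c,\delta\ell)$, which is unaffected by a common shift of the logits. The linearized update is

$$
\delta\lambda^+=\delta\lambda+\tau\eta\alpha\,\xi,\qquad \delta\ell^+=\delta\ell-\eta\,\delta\lambda^+c+\eta A\,\delta y .
$$

Applying $\operatorname{Cov}_x(c,\cdot)/\alpha$ to the second equation gives $\xi^+=\xi-\eta\,\delta\lambda^++k$, with $k=\eta\operatorname{Cov}_x(c,A\,\delta y)/\alpha$. This is (2), so Lemma 1 applies. As in (5), an independent centered kick gives $\mathbb E[\Delta Q]=\tau\alpha\,\mathbb E[k^2]$. $\square$

### A.3 No folding under the simultaneous update

*Proof of Proposition 1.* (a) Put $e_j=\sigma(\ell_j)-p_j^*$. In the coordinates $(\ell_1,\lambda_1,\ell_2,\lambda_2)$ the field is

$$
f=(u'e_2-\delta\lambda_1,\ \tau e_1,\ v'e_1-\delta\lambda_2,\ \tau e_2),
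$$

and it vanishes only at the fixed point $s^*$. We use the source's energies

$$
H_j=\tau\big[\log(1+e^{\ell_j})-p_j^*\ell_j\big]+\tfrac12\,\delta\lambda_j^2 .
$$

In its own two variables, $H_j$ has gradient $(\tau e_j,\delta\lambda_j)$ and is strictly convex. It is coercive because $0<p_j^*<1$. Moreover,

$$
\nabla H_1\cdot f=\tau u'e_1e_2,\qquad \nabla H_2\cdot f=\tau v'e_1e_2 .
$$

For an isolated player, set $u'=0$, keep the first two coordinates and take $H=H_1$. For a competitive pair, take $H=-v'H_1+u'H_2$. In both cases $H$ is strictly convex and coercive, its minimum is at $s^*$, and $\nabla H\cdot f=0$.

We now follow Bailey & Piliouras (2019). A strictly convex function lies strictly above its tangent plane away from the point of contact, so

$$
H\big(s+\eta f(s)\big)>H(s)+\eta\,\nabla H(s)\cdot f(s)=H(s)\qquad(s\ne s^*).
$$

Start from $s_0\neq s^*$ and fix $C\ge H(s_0)$. The set $\{H(s_0)\le H\le C\}$ is compact and omits $s^*$, so the one-step gain has a positive minimum on it. The energy thus exceeds $C$ after finitely many steps. Hence $H\to\infty$, and no compact invariant set contains a point other than $s^*$.

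(b) Here $\alpha_1=\alpha_2=\alpha$. Eliminating the multipliers from the linearized flow gives, for $w=(\delta\ell_1,\delta\ell_2)^\top$,

$$
\ddot w-\alpha N\dot w+\alpha\tau w=0,\qquad N=\begin{pmatrix}0&u'\\ v'&0\end{pmatrix}.
$$

The matrix $N$ has eigenvalues $\pm g$, where $g=\sqrt{u'v'}>0$. The four eigenvalues of the linearized flow are therefore the roots of $\mu^2\mp\alpha g\mu+\alpha\tau$. Each pair of roots has positive product and sum $\pm\alpha g$. So one pair lies in the open right half-plane and the other in the open left half-plane. The fixed point is hyperbolic, and some linearized orbits are unbounded.

Suppose a conserved $C^2$ function $G$ had a nondegenerate minimum at $s^*$. The second-order terms of $\nabla G\cdot f=0$ show that the linearized flow conserves the Hessian form of $G$ at $s^*$. That form is positive definite, so every linearized orbit would be bounded, a contradiction. $\square$
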